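# Which Metrics Can Be Transferred? A k-Means Characterization of Cross-Domain Metric Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain metric sampling builds a distance on a target domain by averaging a bounded source kernel over relevant source instances. Its output always embeds in a Hilbert space. We ask the converse question: which Hilbertian metrics can it produce, and how large must the kernel bound be? We show that the answer depends only on the k-means costs of the target space. Let $q_i(\mu)^2$ be the optimal cost of clustering a distribution $\mu$ with about $2^{2^i}$ centers, and let $\Gamma=\sup_\mu\sum_i2^{i/2}q_i(\mu)$. For every fixed $\varepsilon>0$, the least kernel bound that reproduces the metric with distortion $1+\varepsilon$ is of order $\Gamma^2$, for finite and infinite spaces alike. Equivalently, finiteness of $\Gamma$ characterizes the subsets of Hilbert space that embed bi-Lipschitzly into a Hilbert–Schmidt ellipsoid. We extend the characterization to chains of transfers through any number of domains. We also show that Gaussian width cannot replace $\Gamma$, and that the dependence of our bound on $\varepsilon$ has the optimal form.

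## 1 Introduction

A distance function is often easier to design in one domain than in another. Qi, Aggarwal and Huang [13] proposed to carry it across by sampling. To compare two images, one draws two text documents, decides at random whether each is relevant to its image, and reports the similarity of the documents if both are. The expected report is a Mercer kernel on the images [13, Theorem 1], so it defines a Hilbertian distance.

This leaves open what the procedure is able to express. Suppose that we know which distance the images ought to have, and that we may choose the corpus, the text kernel and the relevance probabilities freely. Can the procedure produce that distance? For finitely many images the issue is scale. A normalized kernel may yield only a very small copy of the desired metric, which is then hidden by the additive sampling error of [13, Theorem 2]. For infinitely many images there may be no copy at any scale.

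We answer this question up to constant factors. The obstruction is the existence of a distribution on the target space that remains hard to cluster as the number of clusters grows, and there is no other obstruction. One consequence is a self-improvement property. If some transfer merely does not contract the desired metric, then other transfers reproduce it with distortion arbitrarily close to one.

The output kernel can itself serve as a source, as when a metric passes from English to Chinese and then to images. We therefore treat chains of transfers from the start. The Cramér distance between distributions on $[0,1]$ illustrates the results. No transfer gives it exactly. A single transfer gives it with distortion $1+\varepsilon$ for every $\varepsilon>0$. A chain of two transfers cannot give it with any finite distortion.

Section 2 defines the cost of a transfer and states the characterization, and Section 3 proves it. Section 4 discusses earlier work. Section 5 gives examples and sharpness results, and Section 6 concludes. The appendix proves a dimension reduction tool.

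## 2 Problem Definition and Transfer Cost

Let $X$ be a subset of a separable Hilbert space, with metric $\rho(x,\tilde x)=\|x-\tilde x\|$. This is the metric that we wish to obtain. The letters $c$ and $C$ denote positive absolute constants, and a subscript indicates dependence on a parameter.

A *source* is a probability space $(Y,p)$ with a kernel $k(y,\tilde y)=\langle\psi(y),\psi(\tilde y)\rangle$. Here $\psi$ is a measurable map into a separable Hilbert space, and $|k|\le B$. Given a *transfer function* $T:X\times Y\to[0,1]$, measurable in $y$, the target similarity of [13] is

$$
s(x,\tilde x)=\mathbb E_{y,\tilde y\sim p}\big[T(x,y)T(\tilde x,\tilde y)k(y,\tilde y)\big]=\langle\phi(x),\phi(\tilde x)\rangle,\qquad \phi(x)=\int T(x,y)\psi(y)\,dp(y). \tag{2.1}
$$

The squared target distance is $d_{\rm tgt}(x,\tilde x)=\|\phi(x)-\phi(\tilde x)\|^2$.

A *chain of length $L$* repeats this step. It consists of probability spaces $(Y_l,p_l)$ for $0\le l<L$, the set $Y_L=X$, and transfer functions $T_l:Y_l\times Y_{l-1}\to[0,1]$, jointly measurable when $l<L$. Starting from $\psi_0=\psi$, we put

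$$
\psi_l(y)=\int T_l(y,y')\,\psi_{l-1}(y')\,dp_{l-1}(y'),\qquad \phi=\psi_L. \tag{2.2}
$$

The *transfer cost* $\tau_L(X,\varepsilon)$ is the infimum of $\sqrt B$ over all chains of length $L$ such that

$$
\rho\le\sqrt{d_{\rm tgt}}\le(1+\varepsilon)\rho\quad\text{on }X\times X. \tag{2.3}
$$

For $\varepsilon=\infty$ only the first inequality is required. Thus $1/\tau_L$ is the largest scale at which kernels bounded by one can reproduce $\rho$.

We now define the quantity that governs this cost. Put $N_0=1$ and $N_i=2^{2^i}$ for $i\ge1$. For a finitely supported probability measure $\mu$ on $X$, the k-means cost with $N_i$ centers is

$$
q_i(\mu)^2=\min_{|Z|\le N_i}\int\operatorname{dist}(x,Z)^2\,d\mu(x)=\min_{\mathcal A}\sum_{A\in\mathcal A}\frac{1}{2\mu(A)}\sum_{x,\tilde x\in A}\mu(x)\mu(\tilde x)\rho(x,\tilde x)^2. \tag{2.4}
$$

The centers range over the ambient Hilbert space, and $\mathcal A$ ranges over partitions of the support into at most $N_i$ parts. Write $\|a\|_\theta=(\sum_i|a_i|^\theta)^{1/\theta}$, and define

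$$
\Gamma_L(X)=\sup_\mu\Big\|\big(2^{iL/2}q_i(\mu)\big)_{i\ge0}\Big\|_{\theta},\qquad \theta=\frac2{L+1}. \tag{2.5}
$$

For a single transfer this is $\Gamma_1(X)=\sup_\mu\sum_i2^{i/2}q_i(\mu)$.

**THEOREM 1.** *For every $X$, every $L\ge1$ and every $0<\varepsilon\le1$,*

$$
c_L\,\Gamma_L(X)\le\tau_L(X,\infty)\le\tau_L(X,\varepsilon)\le e^{CL/\sqrt\varepsilon}\,\Gamma_L(X). \tag{2.6}
$$

**REMARK 1.** *The constants depend neither on the cardinality nor on the dimension of $X$. By (2.4), $\Gamma_L$ is monotone in the distances. Hence the class of spaces with finite $\tau_L(X,\varepsilon)$ is the same for all $\varepsilon>0$, and it is closed under Lipschitz images in Hilbert space.*

We first describe transfers geometrically. For a nonnegative sequence $\sigma$ tending to zero, let $E(\sigma)=\{(\sigma_ja_j)_{j\ge1}:\|a\|_2\le1\}$ be the ellipsoid with semi-axes $\sigma_j$. We always arrange these in nonincreasing order.

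**LEMMA 1.** *(a) If $\phi$ comes from a chain of length $L$ with kernel bound $B$, then $\phi(X)$ is isometric to a subset of some $E(\sigma)$ with $\|\sigma\|_{2/L}\le\sqrt B$.*

*(b) If $\|\sigma\|_{2/L}<\infty$, every map $\phi:X\to E(\sigma)$ comes from a chain of length $L$ with $\sqrt B=(2\sqrt e)^L\|\sigma\|_{2/L}$.*

*Proof.* (a) Put $a_0=\psi/\sqrt B$. Suppose that $a_l$ maps $Y_l$ measurably into the unit ball of a separable Hilbert space. The operator $G_lf=\int fa_l\,dp_l$ on $L^2(p_l)$ has squared Hilbert–Schmidt norm $\int\|a_l\|^2dp_l\le1$. Let $a_{l+1}(y)$ be the projection of $T_{l+1}(y,\cdot)$ onto the separable space $(\ker G_l)^\perp$. It has norm at most one.

By induction, $\phi=\sqrt B\,G_0\cdots G_{L-1}a_L$. By Hölder's inequality for Schatten classes, the singular values of $G_0\cdots G_{L-1}$ have $\ell_{2/L}$ quasi-norm at most one. The singular value decomposition gives the ellipsoid.

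(b) By scaling, assume that $\lambda_j=\sigma_j^{1/L}$ satisfies $\|\lambda\|_2=1$. Let each $Y_l$, $l<L$, be $\{\pm1\}^{\mathbb N}$ with the uniform measure. For $\|a\|_2\le1$ consider the Riesz product

$$
h_a(y)=\limsup_{n\to\infty}\ \operatorname{Im}\prod_{j\le n}\big(1+\sqrt{-1}\,a_jy_j\big). \tag{2.7}
$$

The partial products form a martingale of modulus at most $\prod_j(1+a_j^2)^{1/2}\le\sqrt e$. Hence $|h_a|\le\sqrt e$, $\mathbb Eh_a=0$ and $\mathbb E[h_ay_j]=a_j$. With $\kappa=2\sqrt e$, the function $T_a=\frac12+h_a/\kappa$ takes values in $[0,1]$ and satisfies $\mathbb E[T_ay_j]=a_j/\kappa$.

Take $\psi_0(y)=\kappa^L(\lambda_jy_j)_j$. For $1\le l<L$, let $T_l(y,\cdot)=T_a$ with $a=(\lambda_jy_j)_j$. Then $\psi_l(y)=\kappa^{L-l}(\lambda_j^{l+1}y_j)_j$, and in particular $\psi_{L-1}(y)=\kappa(\sigma_jy_j)_j$. Finally write $\phi(x)=(\sigma_ja_j(x))_j$ with $\|a(x)\|_2\le1$, and take $T_L(x,\cdot)=T_{a(x)}$. ∎

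**REMARK 2.** *The model DT-Cos of [13] uses the cosine kernel on term vectors and the logistic function $T(\mathbf x,\mathbf y)=1/(1+e^{-\mathbf x^TS\mathbf y})$. For finitely many target instances with linearly independent feature vectors, this restriction costs only a constant factor.*

*Indeed, after projecting onto the span of $\phi(X)$, we may assume that there are $n<\infty$ semi-axes. Give the document $y\in\{\pm1\}^n$ weight $\sigma_j$ on the word $(j,y_j)$ and weight $\zeta>0$ on a private word. These documents are linearly independent. So some matrix $S$ realizes the values $T=\frac12+\frac14h_{a(x)}(y)$, which lie in $(0,1)$. As $\zeta\to0$, the resulting $d_{\rm tgt}$ tends to $\|\phi(x)-\phi(\tilde x)\|^2/(32\|\sigma\|_2^2)$.*

## 3 Transfer Cost and Clustering Cost

Lemma 1 reduces Theorem 1 to a question about embeddings into ellipsoids. The lower bound holds because every distribution on an ellipsoid clusters well. For the upper bound, we find centers that serve all distributions at once and build the ellipsoid around them.

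### 3.1 Clustering an Ellipsoid

Ordinary nets are too coarse here, because their error does not depend on the point being approximated. We use a quantizer with small relative error in each block of coordinates.

**LEMMA 2.** $\Gamma_L(E(\sigma))\le C_L\|\sigma\|_{2/L}$.

*Proof.* Assume $\|\sigma\|_{2/L}=1$. For $l\ge0$, let $z_l$ be the block of coordinates of $z$ with indices in $[2^l,2^{l+1})$, and put $\bar\sigma_l=\sigma_{2^l}$. With the convention $0/0=0$, monotonicity of $\sigma$ gives

$$
\sum_l2^l\bar\sigma_l^{2/L}\le2,\qquad \sum_l\|z_l\|^2/\bar\sigma_l^2\le1\quad\text{for }z\in E(\sigma). \tag{3.8}
$$

Fix $i\ge0$, and define an approximation $\hat z$ of $z$ as follows. For $l>i$ put $\hat z_l=0$. For $l\le i$, take the smallest $R\in\{1,\frac12,\dots,2^{-Li}\}$ with $R\ge\|z_l\|$. Then $R\le2\|z_l\|+2^{-Li}$. Round $z_l$ to a fixed $2^{-L(i-l)}R$-net of the ball of radius $R$. Such a net needs at most $(3\cdot2^{L(i-l)})^{2^l}$ points.

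The binary logarithm of the number of possible values of $\hat z$ is at most

$$
(i+1)\log_2(Li+1)+\sum_{l\le i}2^l\big(2+L(i-l)\big)\le8L\,2^i.
$$

So there are at most $N_{i+i_0}$ values, where $i_0=\lceil\log_28L\rceil$. Adding the errors of the blocks gives

$$
2^{iL/2}\|z-\hat z\|\le2\cdot2^{-iL/2}+2\sum_l2^{-|i-l|L/2}\,2^{lL/2}\|z_l\|. \tag{3.9}
$$

Given $\mu$, let $v_l=(\int\|z_l\|^2d\mu)^{1/2}$. Take $L^2(\mu)$ norms in (3.9), raise to the power $\theta\le1$, and sum over $i$. This yields

$$
\sum_i\big(2^{iL/2}q_{i+i_0}(\mu)\big)^\theta\le C\Big(1+\sum_l(2^{lL/2}v_l)^\theta\Big).
$$

Since $1/\theta=L/2+1/2$, Hölder's inequality and (3.8) give

$$
\big\|(2^{lL/2}v_l)_l\big\|_\theta\le\big\|(2^{lL/2}\bar\sigma_l)_l\big\|_{2/L}\,\big\|(v_l/\bar\sigma_l)_l\big\|_2\le2^{L/2}.
$$

The first $i_0$ terms of (2.5) are controlled by $q_i(\mu)\le1$. ∎

### 3.2 Choosing the Centers

In (2.5) the centers depend on $\mu$. The next lemma removes this dependence and also produces the lengths of the semi-axes.

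**LEMMA 3.** *Let $X$ be finite with $\Gamma_L(X)\le1$, and let $N_I\ge|X|$. There are numbers $t_i>0$ and nonempty sets $Z_i\subset X$, for $0\le i\le I$, such that $|Z_i|\le2N_i$, $Z_I=X$, and*

$$
\sum_i2^it_i^{2/L}\le12,\qquad \sum_i\frac{\operatorname{dist}(x,Z_i)^2}{t_i^2}\le48\quad\text{for all }x\in X. \tag{3.10}
$$

*Proof.* A *plan* consists of numbers $a_i>0$ and nonempty sets $A_i$ of at most $N_i$ points of the ambient space, with $A_I=X$. Its cost at $x$ is

$$
f(x)=\sum_{i\le I}\Big(2^ia_i^{2/L}+\frac{\operatorname{dist}(x,A_i)^2}{a_i^2}\Big).
$$

Given $\mu$, let $A_i$ be optimal centers. If $q_i(\mu)>0$, choose $a_i$ so that

$$
2^ia_i^{2/L}=q_i(\mu)^2/a_i^2=\big(2^{iL/2}q_i(\mu)\big)^\theta.
$$

If $q_i(\mu)=0$, take $a_i$ sufficiently small. This plan has $\int f\,d\mu<3$.

It follows that the convex hull of the cost vectors meets the open convex set $\{f\in\mathbb R^X:\max f<3\}$. Otherwise a separating hyperplane would give a probability measure $\mu$ with $\int f\,d\mu\ge3$ for every plan. Hence there is a random plan with $\mathbb Ef(x)<3$ for every $x$.

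Define $t_i>0$ and $b_i(x)\ge0$ by

$$
t_i^{2/L}=4\,\mathbb E\,a_i^{2/L},\qquad b_i(x)^2=4\,\mathbb E\big[\operatorname{dist}(x,A_i)^2/a_i^2\big].
$$

Then $\sum_i2^it_i^{2/L}\le12$ and $\sum_ib_i(x)^2\le12$. Two applications of Markov's inequality show that the closed ball of radius $b_i(x)t_i$ about $x$ meets $A_i$ with probability at least $1/2$.

For each $i$, go through these balls in order of increasing radius, and keep a ball if it is disjoint from those already kept. Let $Z_i$ be the set of centers of the kept balls. Disjointness gives $|Z_i|/2\le\mathbb E|A_i|\le N_i$. Every ball meets a kept ball of no larger radius, so $\operatorname{dist}(x,Z_i)\le2b_i(x)t_i$. This proves (3.10). Finally $b_I=0$, so $Z_I=X$. ∎

### 3.3 Building the Embedding

We need a nearly isometric copy of $X$ in which the centers of level $i$ use only $O(2^i)$ coordinates. The following form of prioritized dimension reduction provides it. Its proof is in the appendix.

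**THEOREM 2.** *Let $X$ be finite. Let $W_0\subset W_1\subset\cdots$ be nonempty subsets, eventually equal to $X$, with $\log_2|W_i|\le2^{i+2}$. For $0<\varepsilon\le1$ there are maps $u_i:X\to\mathbb R^{n_i}$, with $n_i\le e^{C/\sqrt\varepsilon}2^i$, such that $u_i$ vanishes on $W_i$ and*

$$
\rho(x,\tilde x)^2\le\sum_i\|u_i(x)-u_i(\tilde x)\|^2\le(1+\varepsilon)^2\rho(x,\tilde x)^2. \tag{3.11}
$$

*Proof of Theorem 1.* Suppose that a chain with kernel bound $B$ does not contract $\rho$. By Lemma 1(a), $X$ maps without contraction into some $E(\sigma)$ with $\|\sigma\|_{2/L}\le\sqrt B$. The second expression in (2.4) and Lemma 2 give $\Gamma_L(X)\le\Gamma_L(E(\sigma))\le C_L\sqrt B$. This proves the first inequality of (2.6). The second is immediate.

For the third, scale so that $\Gamma_L(X)\le1$, and suppose first that $X$ is finite. Take $t_i$ and $Z_i$ from Lemma 3. Put $W_i=Z_0\cup\dots\cup Z_i$ for $i\le I$, and $W_i=X$ afterwards. Then $|W_i|\le4N_i$, so Theorem 2 applies. Each $u_i$ is 2-Lipschitz and vanishes on $W_i$. Thus $u_i=0$ for $i\ge I$, and (3.10) gives

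$$
\sum_{i\le I}\frac{\|u_i(x)\|^2}{t_i^2}\le4\cdot48<14^2.
$$

The map $\phi=(u_i)_{i\le I}$ therefore takes values in the ellipsoid that has $n_i$ semi-axes of length $14t_i$ for each $i$. This ellipsoid satisfies

$$
\|\sigma\|_{2/L}\le K:=14\big(12\,e^{C/\sqrt\varepsilon}\big)^{L/2}. \tag{3.12}
$$

For infinite $X$, take increasing finite subsets $X_n$ with dense union. Each has $\Gamma_L(X_n)\le1$, so there are embeddings $\phi_n:X_n\to E(\sigma^n)$ satisfying (3.11) and (3.12). Since $\sigma^n_j\le Kj^{-L/2}$, all these ellipsoids lie in one compact ellipsoid.

Pass to a subsequence along which $\sigma^n$ converges coordinatewise to some $\sigma$, and $\phi_n$ converges in norm at every point of the union. Fatou's lemma shows that $\|\sigma\|_{2/L}\le K$ and that the limit map takes values in $E(\sigma)$. This map extends to $X$ by continuity, with the same bounds on distances.

In both cases Lemma 1(b) gives $\tau_L(X,\varepsilon)\le(2\sqrt e)^LK\le e^{C'L/\sqrt\varepsilon}$. ∎

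## 4 Related Work

The work [13] shows that (2.1) is a Mercer kernel and bounds its sampling error in terms of $B$. It does not consider which metrics arise.

The exact problem, $\varepsilon=0$, belongs to linear operator theory. Lemma 1 is a variant of the little Grothendieck theorem [12], and the product (2.7) goes back to Salem and Zygmund [14]. Hilbert–Schmidt ellipsoids also govern when a Gaussian process has its paths in the Hilbert space of a bounded reproducing kernel, through the nuclear dominance criterion of Lukić and Beder [9]. Steinwart [15] gives a necessary spectral condition for this and shows that Brownian motion fails it. We use the same condition in Section 5.1. That example shows that such spectral criteria do not survive even an arbitrarily small distortion. Theorem 1 supplies the criterion that does, and we know of no earlier bi-Lipschitz characterization.

The functional $\Gamma_1$ resembles the chaining functionals of Dudley [3] and Talagrand [16], and the blocks in Lemma 2 follow Talagrand's treatment of ellipsoids. Section 5.2 shows that $\Gamma_1$ is not equivalent to his functional $\gamma_2$. The selection of disjoint balls in Lemma 3 is the filtering idea of Lin and Vitter [8].

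Earlier embedding theorems give partial upper bounds. With Lemma 1, the Johnson–Lindenstrauss lemma [7] gives $\tau_1(X,\varepsilon)\le C\operatorname{diam}(X)\sqrt{\log|X|}/\varepsilon$, which grows with the number of points. The theorems of Assouad [1] and of Gottlieb and Krauthgamer [5] require a doubling space and replace $\rho$ by a power of $\rho$. According to the recent preprint [11], a compact doubling subset of Hilbert space need not embed bi-Lipschitzly in any finite dimension. By Theorem 3 below, every such set nevertheless has finite transfer cost. Cohen, DeVore, Petrova and Wojtaszczyk [2] relate entropy to approximation by Lipschitz encoders and decoders, with additive error.

Prioritized embeddings were introduced by Elkin, Filtser and Neiman [4]. Mahabadi, Makarychev, Makarychev and Razenshteyn [10] obtained them from outer bi-Lipschitz extensions, and our appendix follows that strategy. Their bounds have distortion $O(\log\log|X|)$, or constant distortion with an extra power of $\log|X|$ in the dimension. They ask for nearly isometric versions in their Open Problems 1 and 2. We need bounds independent of $|X|$, so we prove Theorem 2 in full. It serves here as a tool, and the contribution we claim is the characterization and its consequences.

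## 5 Examples and Comparisons

We report no experiments. Instead we compare $\Gamma_L$ with two standard measures of size, and then examine the dependence on $\varepsilon$.

### 5.1 Covering Numbers

Let $\mathcal N(X,\delta)$ be the least number of balls of radius $\delta$ that cover $X$.

**THEOREM 3.** *If $\log\mathcal N(X,\delta)=O(\delta^{-\alpha})$ for some $0<\alpha<2/L$, then $\tau_L(X,\varepsilon)<\infty$ for all $\varepsilon>0$. Conversely, if $\tau_L(X,\infty)<\infty$, then $\log\mathcal N(X,\delta)=o(\delta^{-2/L})$.*

*Proof.* In the first case $q_i(\mu)=O(2^{-i/\alpha})$ uniformly in $\mu$. So (2.5) is finite, and Theorem 1 applies.

In the second case, $X$ maps without contraction into some $E(\sigma)$ with $\|\sigma\|_{2/L}<\infty$. In (3.9) we have $\|z_l\|\le\bar\sigma_l$, and $2^{lL/2}\bar\sigma_l\to0$ by (3.8). Hence $N_{i+i_0}$ balls of radius $o(2^{-iL/2})$ cover $E(\sigma)$. The same then holds for $X$. ∎

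Let $X$ be the set of distribution functions on $[0,1]$ with the $L^2$ distance, which is the Cramér distance. It satisfies $\log\mathcal N(X,\delta)\asymp1/\delta$. The upper bound is [17, Theorem 2.7.5]. For the lower bound, split $[0,1]$ into $n$ equal intervals and choose the value $(j-1)/n$ or $j/n$ on the $j$th interval. A binary code of linear distance gives $2^{cn}$ functions at mutual distance at least $c/n$. Theorem 3 now shows that $\tau_1(X,\varepsilon)<\infty$ for all $\varepsilon>0$, and that $\tau_2(X,\infty)=\infty$.

We also have $\tau_1(X,0)=\infty$. Consider a random point $z=\operatorname{diag}(\sigma)a$ of $E(\sigma)$, with $\|a\|_2\le1$. The square roots of its covariance eigenvalues are the singular values of $\operatorname{diag}(\sigma)\operatorname{Cov}(a)^{1/2}$, so their sum is at most $\|\sigma\|_2$. Isometries preserve these eigenvalues. But for uniform $U\in[0,1]$, the random element $\mathbf 1_{[U,1]}$ of $X$ has the covariance of the Brownian bridge. Its eigenvalues are $(\pi j)^{-2}$, and their square roots are not summable.

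### 5.2 Gaussian Width

Let $w(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. The majorizing measure theorem [16] states that $w(X)$ is within absolute constant factors of

$$
\inf\ \sup_{x\in X}\sum_{i\ge0}2^{i/2}\operatorname{dist}(x,Z_i),
$$

where the infimum is over sets $Z_i\subset X$ with $|Z_i|\le N_i$. This suggests that $w$ might determine the transfer cost, but it does not.

**THEOREM 4.** *If $|X|=m\ge4$, then*

$$
c\,w(X)\le\Gamma_1(X)\le C\,w(X)\sqrt{\log\log m}.
$$

*The factor $\sqrt{\log\log m}$ is optimal. There is a compact $X$ with $w(X)<\infty$ and $\tau_1(X,\infty)=\infty$.*

*Proof.* We have $w(E(\sigma))\le\|\sigma\|_2$. The Sudakov–Fernique inequality, Lemma 1(a) and Theorem 1 therefore give $w(X)\le\tau_1(X,\infty)\le C\Gamma_1(X)$.

The sets from the majorizing measure theorem satisfy $\sum_i2^i\operatorname{dist}(x,Z_i)^2\le Cw(X)^2$ for every $x$. Hence $\sum_i2^iq_i(\mu)^2\le Cw(X)^2$. Only $O(\log\log m)$ terms are nonzero, so the Cauchy–Schwarz inequality gives the upper bound.

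For sharpness, let $X_n$ consist of mutually orthogonal vectors in $n$ groups, where group $l$ has $2N_l$ vectors of norm $2^{-l/2}$. For $t\ge3$, a union bound gives

$$
\Pr\Big(\sup_x\langle g,x\rangle>t\Big)\le\sum_{l\ge1}2N_l\,e^{-t^22^{l-1}},
$$

so $w(X_n)\le C$. Spread mass $1/n$ uniformly over each group. By (2.4), the uniform measure on $2N$ orthonormal vectors costs at least $1/2$ with $N$ centers. Thus $q_l(\mu)^2\ge2^{-l}/(2n)$ for $1\le l\le n$, and $\Gamma_1(X_n)\ge\sqrt{n/2}$. Since $\log\log|X_n|\asymp n$, the factor is optimal. The compact example is $\{0\}\cup\bigcup_nX_n$. ∎

### 5.3 Histograms and the Price of Accuracy

Let $\Delta_N=\{x\in\mathbb R^N:x\ge0,\ \sum_jx_j\le1\}$, with the Euclidean distance.

**THEOREM 5.** *Let $N=2^h$ with $h\ge1$. Then $\Gamma_1(\Delta_N)\le Ch^{3/2}$, while $\tau_1(\Delta_N,\varepsilon)\ge\sqrt N/80$ for $\varepsilon\le(16h)^{-2}$. Hence for $L=1$ the factor $e^{C/\sqrt\varepsilon}$ in Theorem 1 is optimal up to the value of $C$.*

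*Proof.* By Maurey's sampling argument, the at most $(N+1)^M$ averages of $M$ vertices form an $M^{-1/2}$-net of $\Delta_N$. This gives $2^{i/2}q_i\le C\sqrt h$ for every $i$. For $i>2h$, a volume argument gives $q_i\le C2^{-2^i/N}\le C2^{-2^{i/2}}$. Summing proves the first claim.

Now let $\phi:\Delta_N\to E(\sigma)$ multiply all distances by factors in $[1,1+\varepsilon]$. Write $\phi=(F,r)$, where $F$ consists of the first $n=\lfloor N/100\rfloor$ coordinates. Then $\|r\|\le\sigma_{n+1}$. The parallelogram identity gives

$$
\Big\|\phi\Big(\frac{x+\tilde x}2\Big)-\frac{\phi(x)+\phi(\tilde x)}2\Big\|^2\le\frac{(1+\varepsilon)^2-1}4\|x-\tilde x\|^2\le\varepsilon\|x-\tilde x\|^2. \tag{5.13}
$$

Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. For a dyadic block $A$ of coordinates, let $U_A\in\Delta_N$ have entries $\xi_j/|A|$ on $A$ and zero elsewhere. Write $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$, and put

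$$
v_l=\max_{|A|=2^l}\big(|A|\operatorname{Var}r(U_A)\big)^{1/2}.
$$

If $A'$ and $A''$ are the halves of $A$, then $U_A$ is the midpoint of the independent vectors $U_{A'}$ and $U_{A''}$. Their squared distance is at most $4/|A|$. So (5.13) gives $v_{l+1}\le v_l+2\sqrt\varepsilon$, and therefore $v_h\le\sigma_{n+1}+2h\sqrt\varepsilon$.

For the full block, $U$ is uniform on $[0,1/N]^N$. Since $\phi$ does not contract, $\operatorname{Var}\phi(U)\ge\operatorname{Var}U=1/(12N)$. Each coordinate of $F$ is 2-Lipschitz, so the Poincaré inequality on the cube bounds its variance by $4/(\pi N)^2$. Consequently

$$
\frac1{12}\le\frac{4n}{\pi^2N}+\big(\sigma_{n+1}+2h\sqrt\varepsilon\big)^2.
$$

This forces $\sigma_{n+1}+2h\sqrt\varepsilon\ge1/4$, and so $\sigma_{n+1}\ge1/8$. Then $\|\sigma\|_2\ge\sqrt{n+1}/8\ge\sqrt N/80$, and Lemma 1(a) completes the proof. ∎

## 6 Conclusion

We have determined which metrics cross-domain metric sampling can reproduce with distortion $1+\varepsilon$, and at what scale, through any fixed number of domains. The answer is a weighted sum of k-means costs under the worst distribution on the target space. A chain of $L$ transfers has critical entropy exponent $2/L$.

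These results concern expressive power. The corpus and the transfer function are chosen freely, and the construction uses a fixed point theorem. We do not address how to compute them efficiently or how to learn them from paired data.

## Appendix

**Proof of Theorem 2.** We first prove two lemmas. The second splits a map into a low-dimensional part and a remainder, without increasing the dimension of the remainder. We then apply it recursively.

Let $M\ge3$ be odd, and put $\eta=\sin^2(\pi/M)$, so that $4/M^2\le\eta\le\pi^2/M^2$. Consider the polynomial

$$
R(t)=\prod_{j=1}^{(M-1)/2}\Big(1-\frac t{\sin^2(j\pi/M)}\Big),\qquad\text{which satisfies}\quad R(\sin^2\vartheta)=\frac{\sin M\vartheta}{M\sin\vartheta}.
$$

Its square is a normalized Fejér kernel. Define polynomials $h$ and $P$, and a continuous function $\chi$, by

$$
h(t)=\frac{1-R(t)}t,\qquad P(t)=\frac{1-R(t)^2}t=2h(t)-th(t)^2,\qquad \chi(t)=\min\Big\{1,\frac{2\max(-t,0)}\eta\Big\}.
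$$

**LEMMA 4.** *The polynomial $P$ has degree $M-2$, and its coefficients $P_j$ satisfy $1+\sum_j|P_j|\le6^M$. For $t\in[-1,1]$ and all real $b,\xi$,*

$$
2b\xi+t\xi^2\ge-P(t)b^2+t\chi(t)^2\xi^2-\eta\xi^2. \tag{A.1}
$$

*Proof.* The coefficients of $R^2$ alternate in sign, so $1+\sum_j|P_j|=R(-1)^2$. Moreover $R(-1)=\sinh(M\operatorname{arsinh}1)/M\le(1+\sqrt2)^M$. This gives the coefficient bound.

When $P>0$ we have $2b\xi\ge-Pb^2-\xi^2/P$. So it suffices to show that $P>0$ and $1/P\le t+\eta-t\chi^2$. There are three cases.

- If $0<t\le\eta$, then $R^2\le1-t/\eta$. Hence $P\ge1/\eta$.
- If $\eta\le t\le1$, then $R^2\le1/(M^2t)\le\eta/(4t)\le\eta/(t+\eta)$. Hence $P\ge1/(t+\eta)$.
- If $t<0$, then $R\ge1+|t|/\eta$. Hence $P\ge2/\eta$, while $t+\eta-t\chi^2\ge\eta/2$.

The case $t=0$ follows by continuity. ∎

For a pair $e=\{x,\tilde x\}$ and a map $g$, write $d_e(g)=\|g(x)-g(\tilde x)\|^2$.

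**LEMMA 5.** *Let $X$ be finite, let $Z\subset X$ be nonempty, and let $u:X\to\mathbb R^n$. Put $\delta=2^{-17M}$. Suppose that $f:Z\to\mathbb R^{n'}$ satisfies $|d_e(f)-d_e(u)|\le\delta\,d_e(u)$ for all pairs in $Z$. Then there are $F:X\to\mathbb R^{n'}$ and $r:X\to\mathbb R^n$, with $F=f$ and $r=0$ on $Z$, such that*

$$
|d_e(F)+d_e(r)-d_e(u)|\le3\eta\,d_e(u)\quad\text{for all pairs in }X.
$$

*Proof.* By identifying points with the same image, we may assume that $u$ is injective and $|X|\ge2$. Let $\mathcal P$ be the set of pairs. For each signed weighting $w\in\mathbb R^{\mathcal P}$ with $\|w\|_1\le1$, we construct maps whose $w$-weighted error is at most $3\eta$. A fixed point argument then controls all pairs at once.

*Quadratic forms.* For scalar or vector valued $g$, put

$$
\mathcal W(g)=\sum_ew_e\frac{d_e(g)}{d_e(u)},\qquad \mathcal E(g)=\sum_e\Big(|w_e|+\frac1{|\mathcal P|}\Big)\frac{d_e(g)}{d_e(u)}.
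$$

We use the same letters for the associated bilinear forms. Then $\mathcal E(u)\le2$ and $\mathcal W(g,g')^2\le\mathcal E(g)\mathcal E(g')$.

Let $V$ be the space of scalar functions that vanish on $Z$. The form $\mathcal E$ is an inner product on $V$. Define the self-adjoint operator $Q$ on $V$ by $\mathcal E(Qv,v')=\mathcal W(v,v')$. Its spectrum lies in $[-1,1]$.

Let $Hg$ be the function on $X$ that agrees with $g$ on $Z$ and is $\mathcal E$-orthogonal to $V$. Define $\beta_g\in V$ by $\mathcal E(\beta_g,v)=\mathcal W(Hg,v)$ for all $v\in V$. Then $\mathcal E(\beta_g)\le\mathcal E(Hg)$. These operations act coordinatewise on vector valued maps. Finally put

$$
\Psi(g)=\mathcal W(Hg)-\mathcal E\big(P(Q)\beta_g,\beta_g\big).
$$

*Comparing $\Psi(f)$ with $\Psi(u)$.* For $-1<\omega<1$, let $G_g(\omega)$ be the minimum of $\mathcal E+\omega\mathcal W$ over all maps that agree with $g$ on $Z$. Completing the square gives

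$$
G_g(\omega)=\mathcal E(Hg)+\omega\mathcal W(Hg)-\omega^2\sum_{j\ge0}(-\omega)^j\,\mathcal E(Q^j\beta_g,\beta_g). \tag{A.2}
$$

Every coefficient of this series is at most $G_g(0)$ in absolute value.

The form $\mathcal E+\omega\mathcal W$ has positive weights. Eliminate the points outside $Z$ one at a time, using the star–mesh identity

$$
\min_a\sum_ic_i\|a-g_i\|^2=\frac{\sum_{i<j}c_ic_j\|g_i-g_j\|^2}{\sum_ic_i}.
$$

This expresses $G_g(\omega)$ as a nonnegative combination of the $d_e(g)$ with $e\subset Z$, whose coefficients do not depend on $g$. Therefore $|G_f(\omega)-G_u(\omega)|\le\delta G_u(\omega)\le4\delta$.

Write $G_f-G_u=\sum_j\gamma_j\omega^j$. Then $|\gamma_j|\le G_f(0)+G_u(0)\le6$. Since $\delta\le5^{-7M}$, the truncation of this series at degree $7M$ is bounded by $6\cdot5^{-7M}$ on $[-\frac15,\frac15]$.

Bernstein's inequality states that a polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit disc. After rescaling, Cauchy's estimate gives $|\gamma_j|\le6\cdot5^M2^{-7M}$ for $j\le M$.

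By (A.2) and Lemma 4, $\Psi(f)-\Psi(u)$ is a linear combination of $\gamma_1,\dots,\gamma_M$ whose coefficients have total absolute value at most $6^M$. Hence

$$
|\Psi(f)-\Psi(u)|\le6\cdot30^M2^{-7M}\le6\cdot4^{-M}\le\eta. \tag{A.3}
$$

*The maps for a given weighting.* Put $v=u-Hu$, and define

$$
F_w=Hf-h(Q)\beta_f,\qquad r_w=\chi(Q)v.
$$

These maps have the required dimensions and the required values on $Z$. Since $P=2h-th^2$, we have $\mathcal W(F_w)=\Psi(f)$. Apply (A.1) in an eigenbasis of $Q$, and then use (A.3) and $\mathcal E(v)\le2$. This gives

$$
\begin{aligned}
\mathcal W(u)&=\mathcal W(Hu)+2\mathcal E(\beta_u,v)+\mathcal E(Qv,v)\\
&\ge\Psi(u)+\mathcal W(r_w)-\eta\,\mathcal E(v)\\
&\ge\mathcal W(F_w)+\mathcal W(r_w)-3\eta.
\end{aligned}
$$

In other words, the vector $z(w)$ with entries

$$
z_e(w)=\frac{d_e(F_w)+d_e(r_w)}{d_e(u)}-1
$$

satisfies $\langle w,z(w)\rangle\le3\eta$.

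*The fixed point.* The map $z$ is continuous. Indeed, $Hg$, $\beta_g$ and $Q$ solve positive definite linear systems that depend continuously on $w$. Also $\chi(Q)$ is a limit of polynomials in $Q$, uniformly in $w$.

We finish with the standard argument for variational inequalities [6]. Let $\Pi$ be the Euclidean projection onto the unit $\ell_1$ ball. Brouwer's theorem gives a point $w^*=\Pi(w^*+z(w^*))$. This point maximizes $\langle w,z(w^*)\rangle$ over the ball. Hence

$$
\|z(w^*)\|_\infty=\langle w^*,z(w^*)\rangle\le3\eta,
$$

and $F_{w^*}$, $r_{w^*}$ are the required maps. ∎

We now prove Theorem 2. Applying Lemma 5 to $W_0,W_1,\dots$ in turn would accumulate one error per level. Instead we refine the spacing of the levels by halves, so that the errors form a geometric series.

We use the Johnson–Lindenstrauss lemma [7] in the following form. For $m\ge2$ points and $0<\delta<1$, there is a linear map into dimension at most $C_0\delta^{-2}\log_2m$ that preserves their squared distances within factors $1\pm\delta$.

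Call a family of maps $(g_a)_{a\ge0}$ on $X$ an *$\ell$-family* if each $g_a$ vanishes on $W_{a\ell}$ and takes values in dimension at most $2^{(a+2)\ell}$. Its squared distances are the sums $\sum_ad_e(g_a)$. We claim that, for $\ell$ larger than an absolute constant, every $2\ell$-family can be replaced by an $\ell$-family whose squared distances differ by factors between $\exp(-C/\ell^2)$ and $\exp(C/\ell^2)$.

Choose an odd $M\in[\ell/50,\ell/40]$. For large $\ell$, the number $\delta=2^{-17M}$ satisfies $8C_0\delta^{-2}\le2^\ell$. Fix $a$, and start with the remainder $g=g_a$. It vanishes on $W_{2a\ell}$ and has dimension at most $2^{(2a+4)\ell}$.

For $b=2a,\,2a+1,\,2a+2$ in turn, take a Johnson–Lindenstrauss map $J$ for the set $g(W_{(b+1)\ell})$. Apply Lemma 5 with $u=g$, $Z=W_{(b+1)\ell}$ and $f=Jg$. Since $g$ vanishes on $W_{b\ell}\subset Z$ and $J$ is linear, the piece $F$ vanishes on $W_{b\ell}$. Its dimension is at most

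$$
C_0\delta^{-2}\,2^{(b+1)\ell+2}\le\tfrac12\,2^{(b+2)\ell}.
$$

Give this piece the index $b$, and replace $g$ by $r$. The new remainder vanishes on $W_{(b+1)\ell}$, and its dimension is unchanged.

Give the last remainder the index $b=2a+3$. It also vanishes on $W_{b\ell}$ and has dimension at most $\frac12\,2^{(b+2)\ell}$.

Each index $b$ receives pieces from at most two values of $a$. Concatenating the pieces with the same index therefore gives an $\ell$-family. Each $g_a$ has undergone three splittings, so squared distances change by factors between $(1-3\eta)^3$ and $(1+3\eta)^3$. Since $\eta\le C/\ell^2$, the claim follows.

Let $\ell_1=\lceil C_1/\sqrt\varepsilon\rceil$, where $C_1$ is a large absolute constant. Choose $x_0\in W_0$. For sufficiently large $j$, the single map $g_0(x)=x-x_0$, with all other maps zero, is a $2^j\ell_1$-family with squared distances $\rho^2$. Apply the claim $j$ times. We obtain an $\ell_1$-family whose squared distances differ from $\rho^2$ by factors within

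$$
\exp\Big(\pm C\sum_{i\ge0}(2^i\ell_1)^{-2}\Big).
$$

For large $C_1$, these factors lie between $(1+\varepsilon)^{-1}$ and $1+\varepsilon$. Put $u_{a\ell_1}=\sqrt{1+\varepsilon}\,g_a$, and put $u_i=0$ for all other $i$. Then $u_i$ vanishes on $W_i$, inequality (3.11) holds, and $n_i\le2^{2\ell_1}2^i\le e^{C/\sqrt\varepsilon}2^i$. ∎
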